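\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The optimal scaling law of weighted $\ell_1$ minimization\\ over all Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With an i.i.d.\ Gaussian matrix, $\ell_1$-regularized least squares finds the signed support of a $k$-sparse vector in $\R^n$ from about $2k\log(n-k)$ measurements. We determine how far this number can be lowered by choosing, in advance, both the weights and the covariance of the i.i.d.\ centered Gaussian rows.

For a uniformly random support with random signs, the leading term cannot be lowered. As $k,n-k\to\infty$, the success probability with $(2-\epsilon)k\log(n-k)$ measurements tends to zero, uniformly over all covariances, weights and noise levels. If instead the indices are active independently with probabilities $p_i\le1/2$ summing to $k$, then under a mild spread condition the optimum for reliable recovery is $(2+o(1))\sum_ip_i\log(k/p_i)$.

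For uniform supports we also find how many false positives it takes to remove the dependence on $n$. If at most $\alpha k$ are allowed, with $\alpha<1$ fixed, every such design needs order $k\log(n/k)$ measurements as $k,n/k\to\infty$. If $k$ are allowed, a suitable covariance needs only $O(k\log k)$ noiseless measurements, however large $n$ is.
\end{abstract}

\section{Introduction}
A sparse vector $x^*\in\R^n$ is observed through
\begin{equation}
y=Ax^*+Z,
\end{equation}
where the $m$ rows of $A$ are independent $\mathcal N(0,\Sigma)$ vectors and the pair $(x^*,Z)$ is independent of $A$. It is estimated by
\begin{equation}\label{wl1}
\hat x=\arg\min_x\ \frac1{2m}\|Ax-y\|^2+h\|Wx\|_1,\qquad h>0,
\end{equation}
where $W$ is diagonal with entries $w_i>0$. The covariance $\Sigma$ is any positive semidefinite matrix. The noise is arbitrary and may be zero. Unless stated otherwise, $\Sigma$, $W$ and $h$ are deterministic, but they may be tuned to the law of the signal. We say that (\ref{wl1}) \emph{selects} $(S,s)$ if its minimizer is unique and has support $S$ and signs $s\in\{\pm1\}^S$. It \emph{succeeds} if it selects the signed support of $x^*$.

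For $\Sigma=W=I$, Wainwright \cite{W} located the threshold for success at $2k\log(n-k)$. For i.i.d.\ entries, Zhang, Mitra, Huang and Michelusi \cite{ZMHM} showed that about $2\eta k\log(n-k)$ measurements suffice, where $\eta$ depends on the weights, and they proposed tuning the weights to reduce this number. Choosing weights amounts to rescaling columns, that is, to choosing a diagonal covariance. This leads to the question studied here: what is the least $m$ over all pairs $(\Sigma,W)$? Information theory alone does not answer it, because $k+1$ generic noiseless measurements identify $x^*$.

We answer the question for uniform supports and for independent priors, and then examine how the answer changes when false positives are tolerated. The results concern i.i.d.\ Gaussian rows. The corresponding question for arbitrary matrices is not settled here; see Remark \ref{scope}.

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $Q$ is the standard normal upper tail. The letter $C$ denotes absolute constants, and $G,G'$ are independent standard Gaussian vectors in $\R^n$.

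\section{Main Results}
Write $AW^{-1}=\Phi D$, where $\Phi\in\R^{m\times n}$ has i.i.d.\ standard normal entries and $D=\Sigma^{1/2}W^{-1}$ has columns $d_1,\dots,d_n$. For a set $S$, let $P_S$ be the projection onto the orthogonal \emph{complement} of $\mathrm{span}\{d_i:i\in S\}$. Put
\[
F_{S,s}=\{v\in\R^n:\ \ip{d_i}v=s_i\ (i\in S),\ \ |\ip{d_j}v|<1\ (j\notin S)\}.
\]
Call $(S,s)$ \emph{proper} if $|S|\le m$, the vectors $(d_i)_{i\in S}$ are linearly independent, and $F_{S,s}\ne\emptyset$. In that case let $(f_i)_{i\in S}$ be the basis of their span dual to $(d_i)_{i\in S}$, and let $v_s=\sum_{i\in S}s_if_i$. These vectors depend on $S$. Define
\begin{align*}
\Gamma_{S,s}(M)&=\sup\big\{\PP[v_s+\rho P_SG\in F_{S,s}]:\ \rho\ge\|v_s\|/\sqrt M\big\},\\
\psi_{S,s}(u)&=\PP\big[v_s+(\|v_s\|/u)P_SG+\tau P_SG'\in F_{S,s}\text{ for some }\tau\in\R\big].
\end{align*}
Both are set to zero for pairs that are not proper. The first lemma expresses recovery through these Gaussian measures.

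\begin{lemma}\label{red}
Fix $x^*$ and $Z$, and let $S\neq\emptyset$ contain the support of $x^*$.

(a) For fixed $h$ and any $M>0$, the probability that $(S,s)$ is not selected is at least $\PP[\chi_m^2\le M]\,(1-\Gamma_{S,s}(M))$.

(b) Only proper pairs can be selected. A proper pair is selected for some $h>0$ with probability at most $\E\,\psi_{S,s}(\chi_{m-|S|+1})$.
\end{lemma}

We say that the signal has \emph{random signs} if, given its support, its signs are independent and uniform. Its magnitudes are unrestricted. Call a support $S$ with $|S|\ge2$ \emph{reliable} if the conditional probability of failure given $S$ is at most $1/500$. For such $S$ and $i\in S$, set
\begin{equation}\label{bdef}
\pi_i=\frac{\|f_i\|^2}{\sum_{l\in S}\|f_l\|^2},\qquad b_i(S)=\sqrt{\frac{m\pi_i}{1-\pi_i}}.
\end{equation}

\begin{lemma}\label{kraft}
Suppose the signal has random signs. For every set $T$,
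\begin{equation}\label{kr}
\sum_{i\notin T:\ T\cup\{i\}\ \mathrm{reliable}}Q\big(b_i(T\cup\{i\})\big)\le1.
\end{equation}
\end{lemma}
Both lemmas are proved in Appendix A.

\begin{remark}
Lemma \ref{red} combines the certificate of Fuchs \cite{F} with the conditioning argument of \cite{W}. Lemma \ref{kraft} plays the role of Kraft's inequality. The numbers $\pi_i$ sum to one, so a design can only divide the $m$ measurements among the active indices, and (\ref{kr}) limits how many indices can do with a small share. The proof counts disjoint decision regions, as in Shannon's converse for the Gaussian channel \cite{Sh}. Here the channel noise comes from the randomness of $A$, so it is present even when $Z=0$.
\end{remark}

\begin{theorem}\label{unif}
Let the support be uniform among the sets of size $k\ge2$, with random signs, and let $N=n-k\ge3$.

(a) Fix $\epsilon>0$. If $k,N\to\infty$ and $m\le(2-\epsilon)k\log N$, then the success probability tends to zero, uniformly over $\Sigma$, $W$, $h$, the magnitudes and the noise.

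(b) For all $k$, $N$, $\Sigma$, $W$ and $h$, a success probability of at least $0.999$ implies
\begin{equation}\label{finite}
(N+1)\,Q\Big(\sqrt{\tfrac{m}{k-1}}\Big)\le2,
\end{equation}
and hence $m\ge(k-1)(2\log N-\log\log N-C)$.

(c) Let $\Sigma=W=I$, $Z=0$ and $\log N\le k$. If $m\ge k(2\log N-\log\log N+C)$, then the success probability is at least $0.999$ for all sufficiently small $h$.
\end{theorem}
Appendix B contains the proof.

\begin{remark}
For $\log N\le k$, parts (b) and (c) show that at success level $0.999$ the identity covariance with equal weights is optimal to within $O(k)$ measurements. Part (c) is the standard calculation of \cite{W}, carried to one more term; see also \cite{DCPF}, and \cite{OW} for sparsified matrices. The new statements are (a) and (b). The necessary condition for a general covariance in \cite{W} has a prefactor that depends on $\Sigma$ and can be arbitrarily small, so it leaves open whether correlation helps. Theorem \ref{unif} makes no assumption on eigenvalues, coherence or rank.
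\end{remark}

Prior information does lower the threshold, and weights alone capture the whole gain.

\begin{theorem}\label{prior}
Let the indices be active independently, with probabilities $p_i\in(0,1/2]$ and with random signs. Put
\[
k=\sum_ip_i,\qquad \ell_i=\log(k/p_i),\qquad H=\sum_ip_i\ell_i.
\]
Assume that $k\to\infty$ and $\max_i\ell_i=o(H)$.

(a) For any $\Sigma$, $W$, $h$ and noise, a success probability of at least $0.999$ implies $m\ge(2-o(1))H$.

(b) Let $\Sigma=I$, $w_i=\sqrt{\ell_i}$ and $Z=0$. If $m\ge(2+\epsilon)H$ for a fixed $\epsilon>0$, and $h$ is sufficiently small, then the success probability tends to one.
\end{theorem}
This is also proved in Appendix B.

\begin{remark}
The optimal law is $2k$ times the Shannon entropy of the distribution $(p_i/k)$. For these priors it resolves the weight optimization proposed in \cite{ZMHM}. The choice of weights has been studied for equality-constrained $\ell_1$ minimization with i.i.d.\ matrices, for example in \cite{KXAH,Fl}. That is a different recovery event, and there the matrix ensemble is fixed.
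\end{remark}

We now allow the selected set to contain false positives. The next bound holds for arbitrary signs and for the whole regularization path.

\begin{theorem}\label{fp}
Let the support be uniform among the sets of size $k\le n/2$, with arbitrary nonzero values and arbitrary noise. Let $0\le r<k$, $L=\log(n/k)$ and $m\le(k+r)L$. Consider the event that, for some $h>0$, (\ref{wl1}) selects a set containing the support and at most $r$ other indices. For every $\Sigma$ and $W$, its probability is at most
\begin{equation}\label{fpb}
C^k\Big(\frac{e(k+r)L}{m}\Big)^{m/2}e^{-(k-r-1)L/2}.
\end{equation}
In particular, fix $\alpha\in[0,1)$ and $\beta\in(0,1)$ with $\beta\log(e(1+\alpha)/\beta)<1-\alpha$. If $k,n/k\to\infty$, $r\le\alpha k$ and $m\le\beta kL$, then the probability tends to zero.
\end{theorem}

\begin{theorem}\label{poly}
Let the support be uniform among the sets of size $k$, with arbitrary nonzero values, and let $Z=0$ and $W=I$. For every $n$ and $\delta\in(0,1)$ there is a covariance $\Sigma$ with unit diagonal for which the following holds. If $m\ge Ck\log(2k/\delta)$ and $h$ is sufficiently small, then with probability at least $1-\delta$ the minimizer is unique, has the correct signs on the support, and has at most $k$ other nonzero entries.
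\end{theorem}
The last two theorems are proved in Appendix C.

\begin{remark}
Thus the dependence on $n$ disappears at a false discovery proportion of $1/2$. For fixed $k$ and $n\to\infty$, order $\log n$ measurements are needed when $r\le k-2$, and a bounded number suffice when $r=k$. We do not claim that the constant $\beta$ is sharp.

Su, Bogdan and Cand\`es \cite{SBC} obtained an exact trade-off for false discoveries under i.i.d.\ designs and linear sparsity. Sepehri and Harris \cite{SH} used the upper bound theorem for polytopes to count the models that the Lasso can select. We apply that theorem after a change of measure that reduces the number of rows to at most $k+r+1$. The doubling of the support in Theorem \ref{poly} is the effect found by Duval and Peyr\'e \cite{DP} for deconvolution on fine grids.
\end{remark}

\begin{remark}\label{scope}
Theorem \ref{unif}(a),(b) and Theorem \ref{prior}(a) remain true if the squared loss is replaced by any fixed differentiable convex function of the residual; see the proof of Lemma \ref{red}. Gaussianity, however, cannot simply be dropped. The matrix $D$ built for Theorem \ref{poly} has at most $2\lceil k^2/\delta\rceil$ rows. Used directly as $A$, it gives exact noiseless sign recovery with probability at least $1-\delta$ for small $h$, whatever $n$ is. We do not know whether Theorem \ref{unif} extends to all matrices when $\log n=o(k)$.
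\end{remark}

\section{Numerical Examples}
No simulations are reported here. The table evaluates (\ref{finite}) at the problem sizes simulated in \cite{ZMHM}. No covariance and no weights reach success probability $0.999$ with fewer measurements than the third column.
\begin{center}
\begin{tabular}{cccc}
$n$ & $k$ & lower bound on $m$ & $2k\log(n-k)$\\\hline
512 & 10 & 64 & 124\\
1024 & 13 & 100 & 180\\
2048 & 19 & 173 & 289
\end{tabular}
\end{center}
The lower-order terms are substantial at these sizes. The ratio of the last two columns tends to one as $k,n-k\to\infty$.

To illustrate Theorem \ref{prior}, let $k$ indices have $p_i=1/2$ and the others $p_i=k/(2(n-k))$. Then $2H=k\log(4k(n-k))$. For $k$ of order $\sqrt n$ this is asymptotically $\frac32k\log n$, so the prior saves a quarter of the measurements. The factor $\eta$ of \cite{ZMHM} is the mean of $w_i^2$ on the support divided by its minimum off the support. For weights constant on the two classes, $\eta\ge1$ with high probability, so that criterion does not detect the saving.

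\section*{APPENDIX A}
\subsection*{A. Proof of Lemma \ref{red}}
If $(S,s)$ is selected, then $W\hat x$ is the unique vector of least $\ell_1$ norm with its image under $\Phi D$. By \cite[Thm.~4.30]{FR}, the matrix $B=\Phi D_S$ is injective and $\Phi^T\mu\in F_{S,s}$ for some $\mu$. Hence $(S,s)$ is proper.

Now let $(S,s)$ be proper, so that $B$ has full column rank almost surely. If the pair is selected, the vector $\lambda=(y-A\hat x)/(mh)$ satisfies $B^T\lambda=s$ and $\Phi^T\lambda\in\overline{F_{S,s}}$. Also, $\lambda-Z/(mh)$ lies in the range of $B$. Therefore
\[
\lambda=\lambda_0+\frac{z_\perp}{mh},\qquad\lambda_0=B(B^TB)^{-1}s,
\]
where $z_\perp$ is the component of $Z$ orthogonal to that range. By \cite[Thm.~3.2.12]{Mu},
\[
\frac{\|v_s\|^2}{\|\lambda_0\|^2}=\frac{s^T(D_S^TD_S)^{-1}s}{s^T(B^TB)^{-1}s}\sim\chi^2_{m-|S|+1}.
\]
We have $\Phi^T\lambda=v_s+P_S\Phi^T\lambda$. The matrix $\Phi P_S$ is independent of $B$, and $\lambda_0\perp z_\perp$. So, given $B$ and jointly in $h$,
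\begin{equation}\label{law}
\Phi^T\lambda\ \overset d=\ v_s+\|\lambda_0\|P_SG+\frac{\|z_\perp\|}{mh}P_SG'.
\end{equation}
The sets $F_{S,s}$ and $F_{S,s}+\R P_SG'$ are convex and open in the affine space $v_s+\mathrm{range}(P_S)$. Their boundaries there are null, so closures can be ignored. This proves (b).

For fixed $h$, the right side of (\ref{law}) has the law of $v_s+\|\lambda\|P_SG$. With probability at least $\PP[\chi_m^2\le M]$ we have $\|\lambda\|\ge\|\lambda_0\|\ge\|v_s\|/\sqrt M$, which proves (a).

For another differentiable convex loss, take $\lambda$ to be the scaled gradient of the loss at the minimizer of the problem restricted to $S$. Selection requires this minimizer to be unique and $B^T\lambda=s$. Then $\lambda$ is a function of $B$ and $\|\lambda\|\ge\|\lambda_0\|$, so (a) follows in the same way. \hfill$\square$

\subsection*{B. Three facts about random signs}
\begin{lemma}\label{signs}
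Let $s$ be uniform on $\{\pm1\}^q$, let $x_1,\dots,x_q$ be vectors in a Euclidean space, and put $Y=\sum_ls_lx_l$.

(a) $\PP[\|Y\|^2\ge\sum_l\|x_l\|^2]\ge1/60$.

(b) If all $\|x_l\|\ge1$, then $\PP[\|z+Y\|\le\Delta]\le11(1+\Delta)/\sqrt q$ for every $z$ and every $\Delta\ge0$.

(c) If $\mathcal A=-\mathcal A\subset\{\pm1\}^q$ has probability at least $\theta$, then all but at most $4/\theta^2$ of the coordinate vectors $e_i$ belong to $\mathrm{conv}\,\mathcal A$.
\end{lemma}

\emph{Proof:} (a) The variable $X=\|Y\|^2-\sum_l\|x_l\|^2$ is a quadratic form in $s$ with zero diagonal. Replace its coefficients by their absolute values, and the signs by standard normals. This preserves $\E X^2$ and does not decrease $\E X^4$. The new form diagonalizes as $\sum_j\mu_j(g_j^2-1)$, so $\E X^4\le15(\E X^2)^2$. H\"older's inequality then gives
\[
\E X^2/15\le(\E|X|)^2=4(\E X_+)^2\le4\,\E X^2\;\PP[X>0].
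\]
The claim follows, the case $X\equiv0$ being trivial.

(b) Kleitman's theorem \cite{K} states that a random signed sum of $p$ vectors of norm greater than $\Delta$ lies in a given ball of radius $\Delta$ with probability at most $2^{-p}\binom p{\lfloor p/2\rfloor}\le(p+1)^{-1/2}$.

Form as many disjoint blocks of $\lceil(1+\Delta)^2\rceil$ indices as possible. Their number $p_0$ satisfies $p_0+1\ge q/(2(1+\Delta)^2)$. By (a), the number $p$ of block sums of norm greater than $\Delta$ dominates a $\mathrm{Bin}(p_0,1/60)$ variable. Condition on each block sum up to its sign, and on the leftover signs. Kleitman's theorem and Jensen's inequality bound the probability by $\E(p+1)^{-1/2}\le\sqrt{60/(p_0+1)}$.

(c) Let $I$ be the set of exceptional indices, and suppose it is nonempty. For $i\in I$, the origin is outside the convex hull of $\{s_{-i}:s\in\mathcal A,\ s_i=1\}$. Choose a linear form in $s_{-i}$ that is positive on this set and vanishes at no point of the cube, and let $\varphi_i(s)$ be its sign. Since $\mathcal A=-\mathcal A$, the sum $X=\sum_{i\in I}s_i\varphi_i(s)$ equals $|I|$ on $\mathcal A$.

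For $l\neq i$, write $\varphi_i=a+bs_l$ and $\varphi_l=a'+b's_i$, with coefficients that depend on neither $s_i$ nor $s_l$. Then
\[
\E[s_i\varphi_is_l\varphi_l]=\E[bb']\le\E|b|=|\E[s_l\varphi_i]|,
\]
because $\varphi_i$ is monotone in $s_l$. By Bessel's inequality and Cauchy--Schwarz, these bounds sum over $l\in I$ to at most $\sqrt{|I|}$. Thus $\theta|I|^2\le\E X^2\le2|I|^{3/2}$. \hfill$\square$

\subsection*{C. Proof of Lemma \ref{kraft}}
Let $\mathcal E_{T,i}$ be the event that $|\ip{d_i}{P_TG}|>|\ip{d_j}{P_TG}|$ for all $j\ne i$. For fixed $T$ these events are disjoint. For $S=T\cup\{i\}$ with $(d_l)_{l\in S}$ linearly independent, put
\[
K_{S,i}=\{v:\ \ip{d_i}v=1,\ \ \ip{d_l}v=0\ (l\in T),\ \ |\ip{d_j}v|<1\ (j\notin S)\}.
\]
Since $f_i=P_Td_i/\|P_Td_i\|^2$, we have $P_TG=gf_i/\|f_i\|+P_SG$, where $g$ is standard normal and independent of $P_SG$. Consequently
\begin{equation}\label{cone}
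g>0\ \text{ and }\ f_i+\frac{\|f_i\|}{g}P_SG\in K_{S,i}\quad\Longrightarrow\quad\mathcal E_{T,i}.
\end{equation}
It suffices to show that $\PP[\mathcal E_{T,i}]\ge Q(b_i(S))$ when $S$ is reliable.

Put $\varepsilon_s=1-\Gamma_{S,s}(m)$, and note that $\varepsilon_s=\varepsilon_{-s}$. As $\PP[\chi_m^2\le m]\ge1/2$, Lemma \ref{red}(a) shows that the mean of $\varepsilon_s$ over $s$ is at most $1/250$.

For $s'\in\{\pm1\}^T$ let $Y=\sum_{l\in T}s'_lf_l$. Let $s^\pm$ be the sign vectors equal to $1$ at $i$ and to $\pm s'$ on $T$, so that $v_{s^\pm}=f_i\pm Y$. The mean of $\varepsilon_{s^+}+\varepsilon_{s^-}$ over $s'$ is at most $1/125$. By Lemma \ref{signs}(a), some $s'$ satisfies both
\[
\|Y\|^2\ge\sum_{l\in T}\|f_l\|^2\qquad\text{and}\qquad\varepsilon_{s^+}+\varepsilon_{s^-}\le\frac{60}{125}<\frac12.
\]
Hence there are $\rho_\pm\ge\|f_i\pm Y\|/\sqrt m$ for which the two events $f_i\pm Y+\rho_\pm P_SG\in F_{S,s^\pm}$ hold together with probability greater than $1/2$. Taking the midpoint removes $Y$ but keeps the noise that it caused:
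\begin{equation}\label{mid}
\PP[f_i+\rho P_SG\in K_{S,i}]>\frac12,\qquad\rho=\frac{\rho_++\rho_-}2\ge\frac{\|Y\|}{\sqrt m}\ge\frac{\|f_i\|}{b_i(S)}.
\end{equation}
The event in (\ref{mid}) holds for some pair $G,-G$, so $f_i\in K_{S,i}$ by convexity. The event therefore persists when $\rho$ is decreased. By (\ref{cone}), it implies $\mathcal E_{T,i}$ whenever $g\ge b_i(S)$. The symmetry $G\mapsto-G$ doubles the probability, and so $\PP[\mathcal E_{T,i}]\ge Q(b_i(S))$. \hfill$\square$

\section*{APPENDIX B}
\subsection*{A. Proof of Theorem \ref{unif}(b) and (c)}
The function $\pi\mapsto Q(\sqrt x)$, where $x=m\pi/(1-\pi)$, is convex on $(0,1)$. Indeed, its derivative is a negative constant times $x^{-1/2}e^{-x/2}(m+x)^2$, and this expression is nonincreasing in $x$ because $(x+1)(x+m)\ge4x$. By Jensen's inequality, every reliable $S$ satisfies
\[
\sum_{i\in S}Q(b_i(S))\ge k\,Q\big(\sqrt{m/(k-1)}\big).
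\]
If the failure probability is at most $0.001$, then at least half of the supports are reliable. Summing (\ref{kr}) over the sets $T$ of size $k-1$ gives
\[
\frac12\binom nk\,k\,Q\big(\sqrt{m/(k-1)}\big)\le\binom n{k-1}=\binom nk\frac k{N+1},
\]
which is (\ref{finite}). The second assertion of (b) follows because $Q(b)$ is of order $e^{-b^2/2}/(1+b)$ for $b\ge0$.

When $Z=0$, the condition $\Phi^T\lambda_0\in F_{S,s}$ implies success for all sufficiently small $h$ \cite[Lemma~2]{ZMHM}. For $\Sigma=W=I$, equation (\ref{law}) shows that this condition fails with probability at most $\E\min\{1,2NQ(\chi/\sqrt k)\}$, where $\chi^2\sim\chi^2_{m-k+1}$. Under the hypotheses of (c) with $C$ large, Chebyshev's inequality gives
\[
\chi^2/k\ge2\log N-\log\log N+C/2
\]
with probability at least $0.9999$. On that event $2NQ(\chi/\sqrt k)\le2e^{-C/4}$. This proves (c). \hfill$\square$

\subsection*{B. Proof of Theorem \ref{unif}(a)}
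Suppose that along some sequence the success probability is at least $4\theta>0$. Then $m\ge k\to\infty$. Fix $\omega\in(0,1/4)$ so small that $(1+\omega)(2-\epsilon)<2(1-3\omega)$, and put $M=(1+\omega)m$. Positive constants written $C_\theta$ and $c_\theta$ depend only on $\theta$.

Call $(S,s)$ \emph{good} if $\Gamma_{S,s}(M)>\theta$, and call $S$ good if at least a fraction $\theta$ of its sign vectors are good. By Lemma \ref{red}(a), the mean of $\Gamma_{S,s}(M)$ is eventually at least $3\theta$. So at least a fraction $\theta$ of the supports are good. For each good pair fix $\rho_s\ge\|v_s\|/\sqrt M$ with
\[
\PP[v_s+\rho_sP_SG\in F_{S,s}]>\theta.
\]

\emph{Step 1: few regression coefficients are large.}
Let $S$ be good and $j\notin S$, and put $t_{jl}=\ip{d_j}{f_l}$ for $l\in S$. For good $s$, a normal variable with mean $\sum_lt_{jl}s_l$ and standard deviation $\rho_s\|P_Sd_j\|$ lies in $(-1,1)$ with probability greater than $\theta$. Therefore
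\begin{equation}\label{slab}
\rho_s\|P_Sd_j\|<1/\theta,\qquad\Big|\sum_lt_{jl}s_l\Big|\le C_\theta.
\end{equation}
Let $\zeta=k^{-1/4}$. Apply Lemma \ref{signs}(b) to those numbers $t_{jl}/\zeta$ that exceed one in absolute value, conditionally on the other signs. This yields
\begin{equation}\label{few}
\#\{l\in S:\ |t_{jl}|>\zeta\}\le C_\theta\sqrt k.
\end{equation}

\emph{Step 2: the dual basis is nearly orthogonal.}
Let $S=R\cup\{i,l\}$ be good, with $|R|=k-2$, and write $u_j=P_Rd_j$. The pair $(f_i,f_l)$ is dual to $(u_i,u_l)$ in their common plane, so the two pairs have the same absolute cosine. If this cosine exceeds $2\zeta$, name the two indices so that $\|u_l\|\le\|u_i\|$ and enter $i$ in a list attached to $(R,l)$.

Suppose that $i\ne j$ are in the same list, with $\|u_i\|\le\|u_j\|$. The projection of $u_j$ onto the plane is $t_{ji}u_i+t_{jl}u_l$, with coefficients taken relative to $S=R\cup\{i,l\}$. Hence
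\[
2\zeta\|u_j\|\|u_l\|<|\ip{u_j}{u_l}|\le(|t_{ji}|+|t_{jl}|)\|u_j\|\|u_l\|,
\]
so one of the two coefficients exceeds $\zeta$ in absolute value. By (\ref{few}), there are at most $C_\theta\binom nkNk^{3/2}$ such tuples $(S,j,i,l)$.

The number of lists is $\binom nk k(k-1)/(N+1)$. By convexity, their mean length is at most $1+C_\theta Nk^{-1/4}=o(N)$. The total number of entries is therefore $o(k^2)\binom nk$. By Markov's inequality there is a family $\mathcal S$ of good supports, of probability at least $\theta/2$, on which
\begin{equation}\label{orth}
\sum_{i\ne l}\frac{\ip{f_i}{f_l}^2}{\|f_i\|^2\|f_l\|^2}=o(k^2)
\end{equation}
holds uniformly.

\emph{Step 3: the vector $v_s$ is long.}
Fix $S\in\mathcal S$, and let $a$ be the $\lceil\omega k\rceil$-th smallest of the norms $\|f_l\|$. We claim that, for large $k$,
\begin{equation}\label{long}
\PP_s\big[\|v_s\|^2<(1-3\omega)ka^2\big]\le\theta/2.
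\end{equation}
Put $\Lambda=44/(\theta\sqrt\omega)$. If at least $\omega k$ of the norms exceed $\Lambda a$, then Lemma \ref{signs}(b) bounds the probability by $11(1+\sqrt k/\Lambda)/\sqrt{\omega k}=\theta/4+o(1)$.

Otherwise the set $J=\{l:a\le\|f_l\|\le\Lambda a\}$ has at least $(1-2\omega)k$ elements. Condition on the signs outside $J$, and write $v_s=z+Y$ with $Y=\sum_{l\in J}s_lf_l$. If $e$ is a unit vector of which $z$ is a multiple, then $\|v_s\|^2\ge\|Y\|^2-\ip Ye^2$. By (\ref{orth}), the off-diagonal part of the Gram matrix of $(f_l)_{l\in J}$ has Frobenius norm $o(k)a^2$. It follows that
\[
\E\|Y\|^2\ge(1-2\omega)ka^2,\qquad\mathrm{Var}\,\|Y\|^2=o(k^2)a^4,\qquad\E\ip Ye^2=o(k)a^2.
\]
The inequalities of Chebyshev and Markov now give (\ref{long}).

\emph{Step 4: averaging out the other signs.}
Let $\mathcal A$ consist of the good $s$ with $\|v_s\|^2\ge(1-3\omega)ka^2$. It is symmetric and has probability at least $\theta/2$. By Lemma \ref{signs}(c), for large $k$ at least $\omega k/2$ indices $i\in S$ satisfy both $\|f_i\|\le a$ and $e_i\in\mathrm{conv}\,\mathcal A$. Call these pairs $(S,i)$ \emph{centered}. Their total number is at least
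\begin{equation}\label{many}
\frac{\theta\omega}4\,k\binom nk=\frac{\theta\omega}4(N+1)\binom n{k-1}.
\end{equation}

For a centered pair write $e_i=\sum_{s\in\mathcal A}\alpha_ss$ as a convex combination, and put $\rho=\sum_s\alpha_s\rho_s$. In the range of $P_S$, consider the convex sets
\[
U_s=\{z:\ v_s+\rho_sz\in F_{S,s}\},\qquad U=\{z:\ f_i+\rho z\in K_{S,i}\}.
\]
Since $\sum_s\alpha_sv_s=f_i$, the set $U$ contains the Minkowski combination $\sum_s(\alpha_s\rho_s/\rho)U_s$. The standard Gaussian measure $\gamma$ on this space is log-concave, so $\gamma(U)\ge\theta$. Moreover,
\[
b:=\frac{\|f_i\|}{\rho}\le b_0:=\sqrt{\frac{M}{(1-3\omega)k}}.
\]
We count the centered pairs according to the size of $b$. In both cases write $T=S\setminus\{i\}$.

\emph{Step 5: pairs with $b<\theta/2$.}
Here (\ref{slab}) gives, for every $j\notin S$,
\[
\|P_Sd_j\|<\frac1{\theta\rho}<\frac1{2\|f_i\|}=\frac{\|P_Td_i\|}2.
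\]
Suppose that two indices $i\ne j$ give such pairs for the same $T$, with $\|P_Td_i\|\le\|P_Td_j\|$. The identity $P_Td_j=t_{ji}P_Td_i+P_Sd_j$ forces $|t_{ji}|>1/2>\zeta$. By (\ref{few}), there are at most $C_\theta\binom nkN\sqrt k$ such triples $(S,i,j)$. As in Step 2, the mean number of these pairs per set $T$ is at most $1+C_\theta Nk^{-1/4}=o(N)$.

\emph{Step 6: pairs with $b\ge\theta/2$.}
The convex set $U$ contains a point $z_0$ of norm at most $C_\theta$, since otherwise it would lie in a half-space of measure less than $\theta$. For $1\le t\le2$ we have $tU\supset U+(t-1)z_0$. Cauchy--Schwarz gives $\gamma(U+z)\ge\gamma(U)^2e^{-\|z\|^2}$ for every $z$. Hence $\gamma(tU)\ge c_\theta$.

By (\ref{cone}), the event $\mathcal E_{T,i}$ occurs whenever $g>0$ and $P_SG\in(g/b)U$. Therefore
\[
\PP[\mathcal E_{T,i}]\ge c_\theta\,\PP[b\le g\le2b]\ge c_\theta'\,Q(b_0).
\]
These events are disjoint, so each $T$ gives at most $C_\theta/Q(b_0)$ such pairs. By the choice of $\omega$, we have $b_0^2\le(2-\epsilon')\log N$ for a fixed $\epsilon'>0$. This count is therefore $o(N)$ as well.

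Steps 5 and 6 show that there are $o(N)\binom n{k-1}$ centered pairs, which contradicts (\ref{many}). \hfill$\square$

\subsection*{C. Proof of Theorem \ref{prior}}
Since $\ell_i\ge\log(2k)$, we have $k=o(H)$. The variance of $\sum_{i\in S}\ell_i$ is at most $H\max_i\ell_i=o(H^2)$. So, with probability tending to one,
\begin{equation}\label{typ}
2\le|S|\le2k,\qquad\sum_{i\in S}\ell_i=(1+o(1))H.
\end{equation}

(a) For $i\in S$, the prior probability of $S$ is at most $2p_i$ times that of $S\setminus\{i\}$. Averaging (\ref{kr}) over $T$ under the prior gives
\[
\E\Big[\mathbf 1\{S\text{ reliable}\}\sum_{i\in S}\frac{Q(b_i(S))}{p_i}\Big]\le2.
\]
The support is reliable with probability at least $1/2-o(1)$. By Markov's inequality, some reliable $S$ satisfies both (\ref{typ}) and $\sum_{i\in S}Q(b_i)/p_i\le8$.

Fix $\omega\in(0,1)$, and let $S'=\{i\in S:\pi_i\le\omega\}$. This omits at most $1/\omega$ indices, so $\sum_{i\in S'}\ell_i=(1+o(1))H$. By (\ref{bdef}), $\sum_{i\in S'}b_i^2\le m/(1-\omega)$. Use $\log x\le x$ and the bound $\log(1/Q(b))\le(1+\omega)b^2/2+C_\omega$ to obtain
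\[
\sum_{i\in S'}\ell_i=\sum_{i\in S'}\log\frac{kQ(b_i)}{p_i}+\sum_{i\in S'}\log\frac1{Q(b_i)}\le8k+\frac{1+\omega}{2(1-\omega)}\,m+2C_\omega k.
\]
Since $k=o(H)$ and $\omega$ is arbitrary, (a) follows.

(b) Here $d_i=e_i/w_i$, so $\|v_s\|^2=\sum_{i\in S}\ell_i$. By (\ref{typ}) and the chi-square law in Appendix A, $\|\lambda_0\|^{-2}\ge2+\epsilon/2$ with probability tending to one. On this event, (\ref{law}) shows that $\Phi^T\lambda_0\notin F_{S,s}$ has conditional probability at most
\[
\sum_je^{-\ell_j(1+\epsilon/4)}=\sum_j(p_j/k)^{1+\epsilon/4}\le(2k)^{-\epsilon/4}.
\]
Success for small $h$ follows as in Theorem \ref{unif}(c). \hfill$\square$

\section*{APPENDIX C}
\subsection*{A. Proof of Theorem \ref{fp}}
We first show that, for $1\le q\le n$,
\begin{equation}\label{ubt}
\sum_{(S,s):\,|S|=q}\E\,\psi_{S,s}(\chi_2)\le(q+1)\binom{2n}{\lfloor(q+1)/2\rfloor}.
\end{equation}
Let $\Phi'$ be a standard Gaussian matrix with $q+1$ rows. For a proper pair with $|S|=q$, the solutions of $(\Phi'D_S)^T\lambda=s$ form a line. Repeat the derivation of (\ref{law}) with $q+1$ rows, replacing $z_\perp$ by a unit vector along this line. It shows that the row space of $\Phi'$ meets $F_{S,s}$ with probability $\E\,\psi_{S,s}(\chi_2)$.

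When it does, the points $s_i\Phi'd_i$, $i\in S$, span a $(q-1)$-dimensional face of $\mathrm{conv}\{\pm\Phi'd_j\}$, and no other signed column lies on that face. Distinct pairs thus give distinct faces. The polytope then has dimension $q$ or $q+1$, so these faces are facets or ridges. By McMullen's upper bound theorem \cite{Mc}, a $p$-dimensional polytope with at most $2n$ vertices has at most $2\binom{2n}{\lfloor p/2\rfloor}$ facets and at most $p\binom{2n}{\lfloor p/2\rfloor}$ ridges. This proves (\ref{ubt}).

Next put $u^2=(k+r)L\ge m$ and $\Lambda=(eu^2/m)^{m/2}\ge1$. Chernoff's bound gives $\PP[\chi_m>u]\le\Lambda e^{-u^2/2}$. Let $2\le\nu\le m$ and $p=\nu-2$. At a point $x\le u$, the ratio of the densities of $\chi_\nu$ and $\chi_2$ is
\[
\frac{x^p}{\E\chi_2^p}\le\Big(\frac{eu^2}p\Big)^{p/2}\le\Lambda,
\]
where the middle term is read as $1$ if $p=0$. Here we used Stirling's bound $\E\chi_2^p\ge(p/e)^{p/2}$, and the fact that the middle term increases in $p$ up to $u^2$.

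Fix $x^*$ and $Z$. By Lemma \ref{red}(b), a pair $(S,s)$ with $S$ containing the true support is selected for some $h$ with probability at most
\begin{equation}\label{two}
\Lambda e^{-u^2/2}+\Lambda\,\E\,\psi_{S,s}(\chi_2).
\end{equation}
The remaining case $\nu=1$, that is $|S|=m$, also obeys (\ref{two}). Indeed, selection makes the row space of $\Phi$ meet $\overline{F_{S,s}}$, and this remains true after one more row is added.

We sum (\ref{two}) over the pairs with $|S|\le k+r$ that contain the true support, and average over that support. There are at most
\[
4^k\sum_{j\le r}\binom nj\le(4e)^ke^{rL}
\]
such pairs. So the first term contributes at most $(4e)^k\Lambda e^{-(k-r)L/2}$.

A given set of size $q<2k$ contains the true support with probability $\binom qk/\binom nk\le4^ke^{-kL}$. For $j\le k$ we have $\binom{2n}j\le(2e)^ke^{jL}$. By (\ref{ubt}), the second term contributes at most $C^k\Lambda e^{-kL+(k+r+1)L/2}$. This proves (\ref{fpb}).

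For the last assertion we may take $r=\lfloor\alpha k\rfloor$. The bound (\ref{fpb}) increases with $m$, so its logarithm is at most
\[
\frac{kL}2\Big(\beta\log\frac{e(1+\alpha)}\beta-(1-\alpha)+o(1)\Big),
\]
which tends to $-\infty$. \hfill$\square$

\subsection*{B. Proof of Theorem \ref{poly}}
Split the indices into $J=\lceil k^2/\delta\rceil$ classes of sizes as equal as possible, and discard empty classes. Two distinct random indices share a class with probability at most $1/J$. So the support meets $k$ different classes with probability at least $1-\delta/2$. Assume that it does.

Assign mutually orthogonal subspaces to the classes. A singleton class receives a line and a unit vector $d_i$ in it. A class of size $q\ge2$ receives a plane and the unit vectors
\[
\big(\cos(\pi t/q),\ \sin(\pi t/q)\big),\qquad0\le t<q.
\]
Let $D$ have these columns, and put $\Sigma=D^TD$. Then $A$ has the law of $\Phi D$, where $\Phi$ consists of independent standard Gaussian blocks $\Phi_a$, one for each class $a$, with one or two columns each.

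In each plane the vectors $\pm d_i$ are the vertices of a regular polygon. Let $\|\cdot\|_{(a)}$ be the norm with this unit ball, or the absolute value for a singleton class. Then $\|\xi\|\le\|\xi\|_{(a)}\le\sqrt2\|\xi\|$. Every $\xi$ has a unique representation by the $d_i$ of least $\ell_1$ norm. That norm is $\|\xi\|_{(a)}$, and the representation uses at most two adjacent vertices. Thus (\ref{wl1}) is equivalent to
\begin{equation}\label{grp}
\min_\xi\ \frac1{2m}\Big\|\sum_a\Phi_a\xi_a-y\Big\|^2+h\sum_a\|\xi_a\|_{(a)}.
\end{equation}

Let $B$ collect the blocks of the $k$ occupied classes. It has at most $2k$ columns. For $m\ge32k$, its least singular value is at least $\sqrt m/2$, except with probability $e^{-m/32}$ \cite[Thm.~9.26]{FR}. On that event, (\ref{grp}) restricted to the occupied classes has a unique minimizer $\hat\xi$.

Put $\lambda=(y-B\hat\xi)/(mh)$. This vector lies in the range of $B$, and $B^T\lambda$ is a subgradient of the sum of the $k$ norms, so $\|B^T\lambda\|^2\le2k$. Writing $\xi^*$ for the occupied part of $Dx^*$, we obtain
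\[
\|\lambda\|^2\le8k/m,\qquad\|\hat\xi-\xi^*\|\le4h\sqrt{2k}.
\]
The unoccupied blocks are independent of $\lambda$. Hence $\|\Phi_a^T\lambda\|<1$ for all of them, except with probability $Je^{-m/(16k)}$. These strict inequalities show that $\hat\xi$, extended by zero, is the unique minimizer of (\ref{grp}).

Each $\xi_a^*$ is a positive multiple of a vertex. If $h$ is sufficiently small then, except with probability $\delta/4$ over the signal values, the bound on $\|\hat\xi-\xi^*\|$ forces every $\hat\xi_a$ to be a positive multiple of that vertex plus a nonnegative multiple of one neighbor. So the signs on the support are correct, and each occupied class contributes at most one false positive. The total failure probability is at most
\[
3\delta/4+e^{-m/32}+Je^{-m/(16k)},
\]
which is at most $\delta$ when $m\ge Ck\log(2k/\delta)$. \hfill$\square$

Finally, if $A=D$ and the support meets $k$ different classes, then $\lambda_0=\sum_{i\in S}s_id_i$ satisfies $|\ip{d_j}{\lambda_0}|<1$ for all $j\notin S$. This gives the example in Remark \ref{scope}.

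\end{document}
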